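# A Short Proof of Convergence for the Approximate Log-Hilbert-Schmidt Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the theorem of Minh, San Biagio, Bazzani, and Murino on approximating the Log-Hilbert-Schmidt (Log-HS) distance between kernel covariance operators. The theorem states that, when the approximate kernels converge pointwise, the finite-dimensional distances converge to the exact distance if the two regularization parameters are equal, and diverge otherwise. Our proof is a choice of coordinates. In a suitable orthonormal system, the feature vectors of both samples are the columns of the square root of their joint Gram matrix, and this square root is a continuous function of the kernel values. No closed form for the distance and no limit of infinite-dimensional operators is needed. The same coordinates give all four cases of the companion theorem on the Log-HS inner product. The argument also bypasses a lemma of the original proof, which we show to be false.

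**Index Terms**—covariance operators, Log-Hilbert-Schmidt metric, Gram matrices, approximate feature maps

## 1 INTRODUCTION

A set of feature vectors, such as those extracted from an image, can be summarized by its covariance matrix. Mapping the features first into the Hilbert space of a positive definite kernel gives a covariance operator, which also records non-linear dependence. Two such operators can be compared, after regularization, by the Log-HS distance [11], which extends the Log-Euclidean distance [1] to infinite dimensions.

**Approximate Log-HS distance.** To lower the cost of this comparison, Minh, San Biagio, Bazzani, and Murino [9], [10] replace the exact feature map by a $D$-dimensional one. Their main result [10, Theorems 1 and 2] is that the resulting Log-Euclidean distance tends to the Log-HS distance as $D\to\infty$ exactly when both operators have the same regularization parameter. The difficulty is that only the inner products of the features are assumed to converge. The features themselves lie in different spaces and need not converge.

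**Approximate Log-HS inner product.** Their second result [10, Theorem 3] determines the limit of the corresponding inner products for every pair of regularization parameters.

**Contributions of this work.** We prove both results under the original hypotheses, with no condition on the rank or spectrum of the Gram matrices. For two samples of size $m$, we choose coordinates in which both covariance operators are $2m\times 2m$ matrices padded with zeros. These matrices converge as $D\to\infty$. On the padding, the two logarithms are multiples of the identity, which cancel precisely when the parameters agree. The argument uses two textbook facts, and we prove both.

**Previous and related work.** The distance theorem first appeared in [9]. Its proof in [10] expands the squared distance into three terms and passes to the limit through six lemmas. The sixth asserts that the approximate covariance operators converge in Hilbert-Schmidt norm. This assertion fails, even for random Fourier features (Appendix B). Minh [8] later proved a Lipschitz bound for the regularized logarithm in Hilbert-Schmidt norm. That bound shortens the passage to the limit once the operators are known to converge, but it does not supply their convergence.

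The Log-HS distance also has a closed form in terms of Gram matrices [11], [8], [6], from which the theorem can be deduced by continuity. We have not seen this deduction in print, but it is the shortest alternative we know, and we compare it with our proof in Section 3.2.

Our ingredients are not new. Restricting two regularized covariance operators to the joint span of their samples is a device of Kondor and Jebara [3] and Kondor and Pan [4, Propositions 1 and 2], who use it to evaluate Bhattacharyya kernels. The coordinates in [4] come from eigenvectors of the joint Gram matrix, and these can jump when eigenvalues collide or the rank changes. We use instead the symmetric square root, whose columns are the images of the sample under the kernel PCA map of Schölkopf et al. [13]. Our contribution is the observation that this choice of coordinates proves the limit theorems directly.

**Organization.** Section 2 fixes the notation. Sections 3 and 4 state the results on the distance and the inner product, and Section 5 concludes. Appendix A contains the complete proofs, and Appendix B the counterexamples.

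## 2 DISTANCES BETWEEN REGULARIZED COVARIANCES

### 2.1 Covariance matrices and operators

Let $\mathbf v=[v_1,\dots,v_m]$ be a list of vectors in a real Hilbert space, with mean $\bar v$. Its covariance operator is the positive, finite-rank operator

$$C_{\mathbf v}\,u=\frac1m\sum_{j=1}^m\langle v_j-\bar v,u\rangle\,(v_j-\bar v). \tag{1}$$

Equivalently, $C_{\mathbf v}=\frac1m\mathbf vJ_m\mathbf v^*$, where $J_m=I_m-\frac1m\mathbf 1_m\mathbf 1_m^T$ is an orthogonal projection.

We write $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The Log-Euclidean distance between positive definite matrices $P$ and $Q$ is $\|\log P-\log Q\|_F$.

### 2.2 The Log-HS distance and inner product

Let $\mathcal X$ be a non-empty set, $\mathcal H$ a real separable Hilbert space, and $\Phi:\mathcal X\to\mathcal H$ a feature map, with kernel $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$. Fix two samples $\mathbf x=[x_1,\dots,x_m]$ and $\mathbf y=[y_1,\dots,y_m]$ from $\mathcal X$, and two parameters $\gamma,\mu>0$. Write $\Phi(\mathbf x)=[\Phi(x_1),\dots,\Phi(x_m)]$, and set

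$$L_{\mathbf x}=\log(C_{\Phi(\mathbf x)}+\gamma I_{\mathcal H}),\qquad L_{\mathbf y}=\log(C_{\Phi(\mathbf y)}+\mu I_{\mathcal H}). \tag{2}$$

Each of these is a finite-rank operator plus a multiple of the identity. When $\dim\mathcal H=\infty$, the extended Hilbert-Schmidt inner product [5] is defined, for Hilbert-Schmidt operators $A,B$ and real numbers $\alpha,\beta$, by

$$\langle A+\alpha I,\,B+\beta I\rangle_{\mathrm{eHS}}=\operatorname{tr}(A^*B)+\alpha\beta. \tag{3}$$

The *Log-HS distance* between the two regularized operators is $\|L_{\mathbf x}-L_{\mathbf y}\|_{\mathrm{eHS}}$. Their *Log-HS inner product* is $\langle L_{\mathbf x},L_{\mathbf y}\rangle_{\mathrm{eHS}}$.

## 3 LIMIT OF THE APPROXIMATE LOG-HS DISTANCE

Let $\hat\Phi_D:\mathcal X\to\mathbb R^D$ be approximate feature maps, where $D$ runs through an infinite set of positive integers. Their kernels are $\hat K_D(x,y)=\langle\hat\Phi_D(x),\hat\Phi_D(y)\rangle$. The approximation hypothesis of [10] is

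$$\lim_{D\to\infty}\hat K_D(x,y)=K(x,y)\qquad\text{for all }x,y\in\mathcal X. \tag{4}$$

The counterparts of the operators (2) are the $D\times D$ matrices

$$L^D_{\mathbf x}=\log(C_{\hat\Phi_D(\mathbf x)}+\gamma I_D),\qquad L^D_{\mathbf y}=\log(C_{\hat\Phi_D(\mathbf y)}+\mu I_D). \tag{5}$$

**Key question I.** Does $\|L^D_{\mathbf x}-L^D_{\mathbf y}\|_F$ tend to the Log-HS distance? The answer is given by Theorems 1 and 2 of [10]. We state the first with an explicit bound, which requires neither (4) nor any assumption on $\mathcal H$.

**Theorem 1.** *For all $D\ge 2m$,*

$$\|L^D_{\mathbf x}-L^D_{\mathbf y}\|_F\ \ge\ \sqrt{D-2m}\;|\log(\gamma/\mu)|.$$

*In particular, if $\gamma\ne\mu$, the approximate distance tends to infinity.*

**Theorem 2.** *If $\dim\mathcal H=\infty$, condition (4) holds, and $\gamma=\mu$, then*

$$\lim_{D\to\infty}\|L^D_{\mathbf x}-L^D_{\mathbf y}\|_F=\|L_{\mathbf x}-L_{\mathbf y}\|_{\mathrm{eHS}}.$$

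### 3.1 Random Fourier features

Suppose that $K(x,y)=\int\cos\langle\omega,x-y\rangle\,d\rho(\omega)$ for a probability measure $\rho$ on $\mathbb R^n$. Given independent samples $\omega_1,\omega_2,\dots$ from $\rho$, the feature map of Rahimi and Recht [12] in dimension $D=2k$ is

$$\hat\Phi_D(x)=k^{-1/2}\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j=1}^k. \tag{6}$$

Its kernel is $\frac1k\sum_{j=1}^k\cos\langle\omega_j,x-y\rangle$. Our proofs use (4) only at the finitely many pairs of sample points. By the strong law of large numbers, Theorem 2 and Theorem 3 below therefore hold almost surely for these features.

### 3.2 Comparison with the closed-form approach

This subsection is not used in the proofs. Let $\gamma=\mu$, $U=\Phi(\mathbf x)J_m/\sqrt{\gamma m}$, and $V=\Phi(\mathbf y)J_m/\sqrt{\gamma m}$. Let $h(t)=t^{-1}\log(1+t)$, with $h(0)=1$. The closed form of [11], [8], [6] can be written as

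$$
\begin{aligned}
\|L_{\mathbf x}-L_{\mathbf y}\|^2_{\mathrm{eHS}}={}&\|\log(I_m+U^*U)\|_F^2+\|\log(I_m+V^*V)\|_F^2\\
&-2\operatorname{tr}\big[V^*U\,h(U^*U)\,U^*V\,h(V^*V)\big].
\end{aligned}
$$

Theorem 2 follows from this formula, its analogue in $\mathbb R^D$, and the continuity of matrix functions. To obtain the formula, one proves the identity $\log(I+UU^*)=U\,h(U^*U)\,U^*$, expands the square, and rewrites each of the three terms through Gram matrices.

Our proof shares the continuity step and replaces all of this computation by a choice of basis. It uses no identity special to the logarithm and never separates a cross term. For this reason it also applies to the affine-invariant distance, for which the other approach needs a different closed form [7]. See the remark at the end of Appendix A.

## 4 LIMIT OF THE APPROXIMATE LOG-HS INNER PRODUCT

**Key question II.** Does $p_D=\langle L^D_{\mathbf x},L^D_{\mathbf y}\rangle_F$ tend to $p=\langle L_{\mathbf x},L_{\mathbf y}\rangle_{\mathrm{eHS}}$? A single formula contains the four cases of [10, Theorem 3]. With $K[\mathbf x]=(K(x_i,x_j))_{i,j=1}^m$, define

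$$\tau_\gamma(\mathbf x)=\operatorname{tr}\log\Big(I_m+\frac1{\gamma m}J_mK[\mathbf x]J_m\Big),$$

and define $\tau_\mu(\mathbf y)$ in the same way.

**Theorem 3.** *If $\dim\mathcal H=\infty$ and condition (4) holds, then, as $D\to\infty$,*

$$p_D=p+(\log\mu)\,\tau_\gamma(\mathbf x)+(\log\gamma)\,\tau_\mu(\mathbf y)+(D-1)(\log\gamma)(\log\mu)+o(1). \tag{7}$$

*Consequently:*

1. *$p_D\to p$ when $\gamma=\mu=1$.*
2. *$p_D\to p+(\log\mu)\,\tau_1(\mathbf x)$ when $\gamma=1$ and $\mu\ne1$.*
3. *$p_D\to p+(\log\gamma)\,\tau_1(\mathbf y)$ when $\gamma\ne1$ and $\mu=1$.*
4. *$p_D\to\pm\infty$, with the sign of $(\log\gamma)(\log\mu)$, when $\gamma\ne1$ and $\mu\ne1$.*

**Implications.** Each direction orthogonal to both samples adds $(\log\gamma-\log\mu)^2$ to the squared distance and $(\log\gamma)(\log\mu)$ to the inner product. Equal parameters remove the first contribution but, in general, not the second. This explains why the two questions have different answers.

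## 5 CONCLUSION AND DISCUSSION

The limit theorems of [10] hold as stated, and they reduce to continuity for matrices of the fixed size $2m\times2m$. The coordinates must be chosen for both samples together, because the distance depends on the relative position of the two covariance operators as well as on their spectra. As in [10], the samples are fixed and the convergence is qualitative. We make no claim about rates or about uniformity in $m$.

## APPENDIX A
## PROOFS OF THE MAIN RESULTS

We use two standard facts. The first is a form of the polar decomposition [2, Section 7.3]. Throughout, $G^{1/2}$ denotes the symmetric positive semi-definite square root of $G$.

**Lemma 1.** *Let $v_1,\dots,v_N$ be vectors with Gram matrix $G$ in a real Hilbert space $E$, where $N\le\dim E\le\infty$. Then $E$ can be identified isometrically with an orthogonal sum $\mathbb R^N\oplus E_0$ so that each $v_j$ lies in $\mathbb R^N$ and is the $j$th column of $G^{1/2}$.*

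*Proof.* Let $r_1,\dots,r_N$ be the columns of $G^{1/2}$. For every $c\in\mathbb R^N$,

$$\Big\|\sum_jc_jr_j\Big\|^2=c^TGc=\Big\|\sum_jc_jv_j\Big\|^2.$$

Hence $r_j\mapsto v_j$ gives a well-defined linear isometry from the span of the $r_j$ into $E$. Since $\dim E\ge N$, it extends to an isometry of $\mathbb R^N$ into $E$, by completing orthonormal systems on both sides. Take $E_0$ to be the orthogonal complement of its image. $\square$

**Lemma 2.** *Let $f$ be continuous on $[c,\infty)$, and let $M_k\to M$ be symmetric $N\times N$ matrices with eigenvalues in $[c,\infty)$. Then $f(M_k)\to f(M)$.*

*Proof.* All the eigenvalues lie in one compact interval $[c,R]$. Given $\varepsilon>0$, the Weierstrass theorem provides a polynomial $q$ with $|f-q|\le\varepsilon$ on that interval. In operator norm,

$$\|f(M_k)-f(M)\|\le2\varepsilon+\|q(M_k)-q(M)\|,$$

and the last term tends to zero. $\square$

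***Proof of Theorems 1 and 2.*** Let $G$ be the Gram matrix of $K$ on the $2m$ points $x_1,\dots,x_m,y_1,\dots,y_m$. Split $G^{1/2}=[\mathbf a,\mathbf b]$ into its first and last $m$ columns, and put

$$S=\log(C_{\mathbf a}+\gamma I_{2m}),\qquad T=\log(C_{\mathbf b}+\mu I_{2m}).$$

Define $G_D,\mathbf a_D,\mathbf b_D,S_D,T_D$ in the same way from $\hat K_D$.

For $D\ge2m$, Lemma 1 identifies $\mathbb R^D$ with $\mathbb R^{2m}\oplus\mathbb R^{D-2m}$ so that $\hat\Phi_D(\mathbf x)=\mathbf a_D$ and $\hat\Phi_D(\mathbf y)=\mathbf b_D$. By (1), the two covariance operators become $C_{\mathbf a_D}\oplus0$ and $C_{\mathbf b_D}\oplus0$. Thus

$$L^D_{\mathbf x}=S_D\oplus(\log\gamma)I,\qquad L^D_{\mathbf y}=T_D\oplus(\log\mu)I, \tag{8}$$

and therefore

$$\|L^D_{\mathbf x}-L^D_{\mathbf y}\|_F^2=\|S_D-T_D\|_F^2+(D-2m)\log^2(\gamma/\mu). \tag{9}$$

This proves Theorem 1.

Now assume (4) and $\dim\mathcal H=\infty$. Applying Lemma 1 in $\mathcal H$ gives, in the same way,

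$$L_{\mathbf x}=S\oplus(\log\gamma)I,\qquad L_{\mathbf y}=T\oplus(\log\mu)I. \tag{10}$$

By (4), $G_D\to G$. Lemma 2 for the square root gives $\mathbf a_D\to\mathbf a$ and $\mathbf b_D\to\mathbf b$, so their covariance matrices converge. Lemma 2 for $\log(t+\gamma)$ and $\log(t+\mu)$ on $[0,\infty)$ then gives

$$S_D\to S,\qquad T_D\to T. \tag{11}$$

If $\gamma=\mu$, then (9), (11), (3), and (10) yield, in that order,

$$\|L^D_{\mathbf x}-L^D_{\mathbf y}\|_F=\|S_D-T_D\|_F\ \longrightarrow\ \|S-T\|_F=\|(S-T)\oplus0\|_{\mathrm{eHS}}=\|L_{\mathbf x}-L_{\mathbf y}\|_{\mathrm{eHS}}.$$

This proves Theorem 2. $\square$

***Proof of Theorem 3.*** Put $A=S-(\log\gamma)I_{2m}$ and $B=T-(\log\mu)I_{2m}$, and define $A_D,B_D$ likewise. By (10),

$$L_{\mathbf x}=(A\oplus0)+(\log\gamma)I_{\mathcal H},\qquad L_{\mathbf y}=(B\oplus0)+(\log\mu)I_{\mathcal H},$$

and (8) gives the analogous expressions in $\mathbb R^D$ for $D\ge 2m$. Hence

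$$
\begin{aligned}
p&=\langle A,B\rangle_F+(\log\gamma)(\log\mu),\\
p_D&=\langle A_D,B_D\rangle_F+(\log\mu)\operatorname{tr}A_D+(\log\gamma)\operatorname{tr}B_D+D(\log\gamma)(\log\mu).
\end{aligned}
$$

By (11), $A_D\to A$ and $B_D\to B$, so it remains to identify the two traces.

Let $M=\mathbf aJ_m/\sqrt{\gamma m}$, so that $A=\log(I_{2m}+MM^T)$. The matrix $\mathbf a^T\mathbf a$ is the upper left block of $G$, which is $K[\mathbf x]$. By Sylvester's determinant identity,

$$\operatorname{tr}A=\log\det(I_{2m}+MM^T)=\log\det(I_m+M^TM)=\tau_\gamma(\mathbf x).$$

In the same way, $\operatorname{tr}B=\tau_\mu(\mathbf y)$. This proves (7), and the four cases follow because $\log1=0$. $\square$

**Remark (affine-invariant distance).** This distance [5], [7] is the extended Hilbert-Schmidt norm of

$$\log\big[(C_{\Phi(\mathbf x)}+\gamma I)^{-1/2}(C_{\Phi(\mathbf y)}+\mu I)(C_{\Phi(\mathbf x)}+\gamma I)^{-1/2}\big].$$

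By (10), the operator equals $\log W\oplus\log(\mu/\gamma)I$, where $W=e^{-S/2}\exp(T)\,e^{-S/2}$. By (8), its finite-dimensional counterpart has the same form, with $W_D$ built from $S_D$ and $T_D$. By (11), the positive definite matrices $W_D$ converge to the positive definite matrix $W$. Their eigenvalues thus have a common positive lower bound, and Lemma 2 gives $\log W_D\to\log W$. Theorems 1 and 2 therefore hold for this distance too, with $\log W_D$ and $\log W$ replacing $S_D-T_D$ and $S-T$ in the proof.

## APPENDIX B
## CONVERGENCE OF KERNELS VERSUS CONVERGENCE OF OPERATORS

Let $\mathcal H=\ell^2$, with standard basis $e_1,e_2,\dots$, and identify $\mathbb R^D$ with the span of $e_1,\dots,e_D$. Lemma 6 of [10] asserts that (4) implies

$$\|C_{\hat\Phi_D(\mathbf x)}-C_{\Phi(\mathbf x)}\|_{\mathrm{HS}}\to0. \tag{12}$$

Its proof infers convergence in norm from convergence of the largest eigenvalues. The following examples show that (12) can fail.

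**An exact kernel.** Take $\mathcal X=\mathbb R$, $\Phi(s)=se_1$, $\hat\Phi_D(s)=se_D$, and $\mathbf x=[1,-1]$. Then $\hat K_D=K$ for every $D$. The two covariance operators are the orthogonal projections onto $\mathbb Re_1$ and $\mathbb Re_D$, so the norm in (12) equals $\sqrt2$ for all $D\ge2$.

**The Gaussian case.** Every coordinate of the Fourier feature map (6) is at most $k^{-1/2}$ in absolute value. By the Cauchy-Schwarz inequality, every entry of $C_{\hat\Phi_D(\mathbf x)}$ is then at most $1/k$ in absolute value. Hilbert-Schmidt convergence implies entrywise convergence, so the only possible limit is $0$. For the Gaussian kernel, however, $\Phi$ is injective, and $C_{\Phi(\mathbf x)}\ne0$ whenever $\mathbf x$ contains two distinct points. For such samples, (12) fails for every choice of frequencies.

What does follow from (4) is convergence after a change of coordinates that depends on $D$, namely $C_{\mathbf a_D}\to C_{\mathbf a}$ and $C_{\mathbf b_D}\to C_{\mathbf b}$. This is all that the theorems require.
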